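# A Short Proof that Reduced Version Spaces Are Finite

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference, version space, reduced grammars, context-free grammars, context-sensitive grammars.

**Abstract.** VanLehn and Ball showed that only finitely many reduced, simple grammars fit a finite set of examples. Their argument bounds in turn the length of derivations, the number of rules, and the number of symbols. This paper gives a proof that needs none of these counts. Each nonterminal is renamed after a place where it occurs in a derivation, and every grammar then lies inside one fixed finite set of rules. The proof takes two paragraphs and treats context-free and context-sensitive grammars together. It also covers rules that erase terminals, which the original theorem allows but for which its bounds on derivation length and number of rules fail.

## 1. Introduction

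The question treated here comes from VanLehn and Ball (1987), whose study of human skill learning required them to compute all the plausible grammars for a set of examples. Examples alone leave infinitely many candidates, so they imposed two restrictions. A grammar must be *simple*, which limits the form of its rules, and *reduced*, which means that it has no rule to spare. This gives the following problem:

- Given:
    - finitely many positive strings, and
    - finitely many negative strings,
- Find:
    - all reduced, simple grammars that generate every positive string and no negative one.

Their main theorem says that the answer is a finite set. It is stated for context-free grammars as their Theorem 3, and for context-sensitive grammars in their Appendix 1. The argument there is a chain of counts. A lemma bounds the number of steps in a derivation, this bounds the number of rules, and that in turn bounds the number of nonterminals.

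This paper replaces the chain by a choice of names. Within a derivation by a simple grammar, each line is identified by its length and its number of terminals. Every occurrence of a symbol therefore has an address, drawn from a finite set that depends only on the examples. These addresses can serve as the nonterminals.

Section 2 fixes the terminology. Section 3 proves the theorem in its stronger, context-sensitive form, without relying on any other result. Section 4 compares the proof with the earlier ones, and the concluding section relates it to other work.

## 2. Terminology

### 2.1 Grammars and derivations

Fix a finite alphabet $\Sigma$ of *terminals*.[1] All other symbols are *nonterminals*, and one of them is the start symbol $S$. A *grammar* is a finite set of rules $\alpha \to \beta$ whose sides are strings of symbols. A *step* replaces an occurrence of some left side by the corresponding right side. A *derivation* of a terminal string $w$ is a sequence of strings, called its *lines*, that leads from $S$ to $w$ by such steps. The grammar *generates* $w$ if $w$ has a derivation. The length of a string $x$ is written $|x|$.

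Two grammars count as the same if they differ by a one-to-one renaming of nonterminals that fixes $S$. VanLehn and Ball leave this convention implicit. Without it, $\{S \to aA,\ A \to b\}$ would be a new grammar for every choice of the letter $A$.

[1] Fixing $\Sigma$ loses nothing. Context-free rules never erase a terminal, so the derivations in Section 3.2 then contain only terminals from the positive strings. A context-sensitive grammar such as $\{S \to cA,\ cA \to aaa\}$ can use a terminal $c$ that appears in no example. If there is an infinite supply of such terminals, they too must be counted up to renaming. The proof then renames them exactly as it does the nonterminals, using a second copy of the addresses.

### 2.2 Presentations and version spaces

A finite *presentation* consists of a finite set $P^+$ of positive strings and a finite set of negative strings, all over $\Sigma$. A grammar is *consistent* with it if the grammar generates every positive string and no negative one. The consistent grammars form the *version space* (Mitchell, 1982).

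## 3. Reduced version spaces

### 3.1 Simple and reduced grammars

The following three notions are those of VanLehn and Ball.

**Definition 1** A grammar is *reduced* for a presentation if it is consistent, but no proper subset of its rules is consistent.

**Definition 2** A *simple context-free grammar* has only rules $A \to \beta$, where $A$ is a nonterminal and $\beta$ is either one terminal or a string of at least two symbols. In addition, each of its nonterminals occurs in some derivation.

**Definition 3** A *simple context-sensitive grammar* has only rules $\alpha \to \beta$ such that either

1. $|\alpha| < |\beta|$, or
2. $|\alpha| = |\beta|$ and $\beta$ contains more terminals than $\alpha$.

In addition, each of its nonterminals occurs in some derivation.

Every grammar that satisfies Definition 2 also satisfies Definition 3, so it is enough to treat the latter. The reduced, simple grammars for a presentation form its *reduced version space*.

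### 3.2 Naming nonterminals by address makes the space finite

**Theorem 1** (VanLehn & Ball) A finite presentation has only finitely many reduced, simple context-sensitive grammars. In particular, it has only finitely many reduced, simple context-free grammars.

*Proof:* Let $L$ bound the lengths of the positive strings. Take a reduced, simple grammar, and fix one derivation of each $w \in P^+$. The rules used in these derivations already form a consistent grammar, so by reducedness they are all the rules. Hence each side of each rule is a substring of some line.

A step either lengthens the line, or keeps its length and increases its number of terminals. So the lines deriving $w$ have length at most $L$, and no two of them have both the same length $\ell$ and the same number $t$ of terminals. Rename each nonterminal other than $S$ by the *address* $(w,\ell,t,i)$ of one of its occurrences, where $i$ is the position in the line. An address holds only one symbol, so distinct nonterminals get distinct names. Every rule is now a pair of strings of length at most $L$ over the finite alphabet

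$$V \;=\; \Sigma \,\cup\, \{S\} \,\cup\, \bigl(P^+ \times \{0,\dots,L\}^3\bigr),$$

which does not depend on the grammar. There are only finitely many sets of such pairs. ∎

Table 1 illustrates the renaming. The grammar has six rules, each rewriting one line of the table into the next, and the only positive string is $w = aaa$.

*Table 1.* Naming nonterminals by their first occurrences.

| *Line* | $\ell$ | $t$ | *New name* |
|---|---|---|---|
| $S$ | 1 | 0 | |
| $AA$ | 2 | 0 | $A \mapsto (w,2,0,1)$ |
| $aB$ | 2 | 1 | $B \mapsto (w,2,1,2)$ |
| $CCC$ | 3 | 0 | $C \mapsto (w,3,0,1)$ |
| $aDD$ | 3 | 1 | $D \mapsto (w,3,1,2)$ |
| $aaE$ | 3 | 2 | $E \mapsto (w,3,2,3)$ |
| $aaa$ | 3 | 3 | |

### 3.3 The space can be listed

VanLehn and Ball draw two further conclusions from their proof. One is that the most general and the most specific members of the reduced version space form finite sets (their Theorem 4). This is immediate from Theorem 1. The other is that the space can be enumerated, and the new proof gives this as well.

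**Theorem 2** The reduced version space can be computed from the presentation.

*Proof:* List the sets of rules that have the form required by Definition 3 (or Definition 2) and whose sides are strings of length at most $L$ over $V$. No rule shortens a line, so whether such a set generates a string $x$ is decided by searching the finitely many strings over $V$ of length at most $|x|$. Keep the consistent sets that have no consistent proper subset, and discard duplicates under renaming. Every rule of a kept grammar is used in some derivation, so the condition on nonterminals holds automatically. By the proof of Theorem 1, no reduced, simple grammar is missed. ∎

## 4. Comparison with the earlier proofs

### 4.1 Three counts become unnecessary

I know of two earlier proofs, both in VanLehn and Ball (1987). Write $T$ for the total length of the positive strings. The proof in their Appendix 1 argues that:

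1. a derivation of $w$ has at most $2|w|-1$ steps (their Lemma 1);
2. a reduced grammar therefore has fewer than $2T$ rules;
3. the sides of its rules have length at most $L$;
4. it has at most $T$ terminals;
5. each nonterminal occurs in a derivation, hence on a left side, so there are fewer than $2LT$ nonterminals.

The proof in Section 3.2 keeps item 3. It also borrows their observations that unused rules can be deleted and that steps come in two kinds. Item 4 concerns only the choice of alphabet (see footnote 1). Items 1, 2 and 5, which carry all the arithmetic, are replaced by the single act of renaming. The proof has no lemma and never uses the hypothesis that every nonterminal occurs in a derivation.

The other earlier proof combines their Theorems 5 and 7. It forms all unlabelled derivation trees for each positive string, takes the product of these sets, and labels the nodes in every possible way. It then shows that the resulting set of grammars is finite and contains every reduced grammar. That argument needs more apparatus, and it applies only to context-free grammars.

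### 4.2 The linear bounds fail when terminals can be erased

Avoiding the counts also closes a gap. The proof of their Lemma 1 assumes that a terminal, once produced, survives to the end of the derivation. This holds for context-free rules, and for rules of the form $\alpha A \beta \to \alpha\gamma\beta$. However, their Definitions 6 and 7, which together make up Definition 3 above, allow a lengthening rule to erase terminals. The rule $aB \to CCC$ in Table 1 does so, and that derivation takes six steps where the lemma permits five. In fact, no linear bound can replace item 1 or item 2.

**Theorem 3** For each $n \ge 1$, the presentation consisting of the one positive string $a^n$ has a reduced, simple context-sensitive grammar with $n(n+1)/2$ rules, whose only derivation takes $n(n+1)/2$ steps.

The proof is in Appendix 1. The original argument can be repaired with a quadratic bound, obtained by noting that no two lines of a derivation share both $\ell$ and $t$. Section 3.2 shows that once this has been noted, the counting can be dropped altogether.

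## 5. Conclusions

Reduced version spaces are finite because the examples supply, in advance, a finite stock of names that suffices for every reduced, simple grammar. The theorem is VanLehn and Ball's. What is offered here is the shorter proof and the correction in Section 4.2. The ingredients have several precedents:

- Building nonterminals out of places in the examples is familiar in grammatical inference. The closest instance is VanLehn and Ball's derivational version space, where a nonterminal is a block of numbered tree nodes. Dupont, Miclet and Vidal (1994) build a lattice of automata from the positive sample, and Sakakibara and Kondo (1999) index context-free nonterminals by the cells of a parsing table. The addresses used here refer to lines rather than to nodes or spans, so they remain available when there are no parse trees.
- Tracking a pair such as $(\ell,t)$ in lexicographic order is a standard device in termination proofs for rewriting (Dershowitz, 1987).
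- Shinohara (1991) uses reducedness with respect to a positive sample, together with a related finiteness property, to learn classes of context-sensitive grammars. There the number of rules is bounded by assumption, whereas Theorem 1 assumes no such bound.

## References

Dershowitz, N. (1987). Termination of rewriting. *Journal of Symbolic Computation*, *3*, 69–116.

Dupont, P., Miclet, L., & Vidal, E. (1994). What is the search space of the regular inference? In *Grammatical inference and applications* (pp. 25–37). Berlin: Springer.

Mitchell, T. M. (1982). Generalization as search. *Artificial Intelligence*, *18*, 203–226.

Sakakibara, Y., & Kondo, M. (1999). GA-based learning of context-free grammars using tabular representations. In *Proceedings of the International Conference on Machine Learning* (pp. 354–360). Morgan Kaufmann.

Shinohara, T. (1991). Inductive inference of monotonic formal systems from positive data. *New Generation Computing*, *8*, 371–384.

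VanLehn, K., & Ball, W. (1987). A version space approach to learning context-free grammars. *Machine Learning*, *2*, 39–74.

## Appendix 1. Proof of Theorem 3

The construction extends Table 1. For $0 \le t < \ell \le n$, take distinct nonterminals $A_{\ell,t}$ with $A_{1,0} = S$, and put

$$x_{\ell,t} = a^t\,(A_{\ell,t})^{\ell-t}.$$

List these $n(n+1)/2$ strings in lexicographic order of $(\ell,t)$, and add $a^n$ at the end. For each $x_{\ell,t}$, the grammar has one rule, which rewrites it into the next string on the list. Each rule either increases length, or preserves length and adds a terminal.

The only rule that applies to $x_{\ell,t}$ is its own, because every other left side contains a nonterminal absent from $x_{\ell,t}$. That rule rewrites the whole string. No rule applies to $a^n$. Hence the list is the only derivation, and it has $n(n+1)/2$ steps. It contains every nonterminal, so the grammar is simple. It uses every rule, so the grammar is reduced. ∎
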